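# Dominant Sets and the Number of Similarity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dominant sets extend maximal cliques to edge-weighted graphs. A maximal clique can be found greedily, and we determine how far this tractability extends when the similarities are integers between 0 and $q$. For $q\le 2$, a polynomial-time algorithm finds an exact local maximizer of the associated quadratic form over the simplex. Its support is *weakly dominant*, meaning dominant except that outside vertices may tie. For every fixed $q\ge3$, finding a Karush-Kuhn-Tucker point is CLS-complete, finding a weakly dominant set is PLS-complete, and finding a local maximizer is NP-hard. The first two results need only the similarity values 2 and 3, and the second holds on graphs in which every weakly dominant set is dominant. The third uses the values 0, 2, 3 and graphs with ties.

**Index Terms**—Clustering, dominant sets, quadratic optimization, local search, root lattices, computational complexity.

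## 1 Introduction

Pavan and Pelillo [15] proposed to define a cluster in a similarity graph as a *dominant set*. Extending the work of Motzkin and Straus [12], they showed that, ties apart, dominant sets are the supports of the strict local maximizers of a quadratic form over the simplex. Much of the appeal of the definition is that it generalizes *maximal* cliques, which are easy to find, and not *maximum* cliques. It is natural to ask whether the generalization keeps this advantage.

We answer this question for similarities in $\{0,1,\dots,q\}$, for every $q$. Dominant sets can fail to exist because of ties, even in unweighted graphs. We therefore study three related objects which always exist. The results are as follows.

| Object to be found | $q\le2$ | any fixed $q\ge3$ |
|---|---|---|
| Karush-Kuhn-Tucker (KKT) point | polynomial | CLS-complete |
| Weakly dominant set | polynomial | PLS-complete |
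| Local maximizer | polynomial | NP-hard |

Here PLS is the class of polynomial local search problems [11], and CLS, which equals PPAD ∩ PLS, is its continuous counterpart (see [8]). The PLS-hardness applies to dominant sets in the original sense. It persists if we only ask for a point within $\ell_\infty$-distance $1/(30n)$ of a local maximizer, where $n$ is the number of vertices.

The closest earlier results concern more general quadratic programs. Testing local optimality is hard by Murty and Kabadi [13], and finding a local optimum over a polytope is NP-hard by Ahmadi and Zhang [1]. Finding a KKT point is CLS-complete over a box, by Fearnley et al. [8], and over the simplex, by Ghosh and Hollender [9], with coefficients written in binary. The KKT problem with polynomially bounded coefficients is studied by Deligkas et al. [7]. Our instances have only simplex constraints, no linear term, and a zero diagonal, and their entries come from the smallest range $\{0,\dots,q\}$ that our algorithm does not cover. This contrasts with Max-Cut, where local search is PLS-complete for binary weights [16] but plainly polynomial for bounded ones.

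The threshold has an arithmetic explanation. For $q=2$, a cluster is a basis of a root lattice. Irreducible root lattices have small determinants, and we deduce that a cluster which can be improved locally can be improved by an inverse polynomial amount. For $q=3$, a graph can halve a signal exactly and repeatedly, so it can store binary numbers in its edges.

Our gadgets use three familiar devices: two-fold lifts of signed graphs (see [2]), the R-2R resistor ladder, and caterpillars with a controlled largest eigenvalue, in the spirit of Shearer [17].

## 2 Three Notions of a Cluster

Let $G$ be a graph on $n$ vertices with a symmetric similarity matrix $A$, whose diagonal is zero and whose entries lie in $\{0,\dots,q\}$, $q\ge1$. Write $\mathbf e$ for the all-ones vector and $\chi_j$ for the $j$th unit vector. The program of [15] is

$$\text{maximize } f(x)=x^{\mathrm T}Ax\quad\text{over}\quad \Delta=\{x\ge0:\mathbf e^{\mathrm T}x=1\}.\tag{1}$$

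A point $x\in\Delta$ is a *KKT point* if $(Ax)_j\le f(x)$ for all $j$, with equality on the support of $x$.

**Definition 1.** *A nonempty set $S$ is* weakly dominant *if it is the support of a KKT point $x^S$ and the principal submatrix $A_S$ is negative definite on the vectors with zero sum. It is* dominant *if, in addition, $(Ax^S)_j<f(x^S)$ for all $j\notin S$.*

By Lemma 2 of [15] and the bordered Hessian test used there, the second notion is that of [15, Definition 2]. The first is obtained by relaxing the condition $\mathrm w_{S\cup\{j\}}(j)<0$ in that definition to $\mathrm w_{S\cup\{j\}}(j)\le0$. In an unweighted graph, the weakly dominant sets are exactly the maximal cliques.

It is convenient to remove the normalization in (1). For $u\ge0$, put

$$Q=q\,\mathbf e\mathbf e^{\mathrm T}-A,\qquad g(u)=\tfrac12u^{\mathrm T}Qu-\mathbf e^{\mathrm T}u,\qquad y=y(u)=Qu-\mathbf e.$$

The matrix $Q$ has nonnegative entries and diagonal $q$. We minimize $g$ over the nonnegative orthant, where the KKT conditions are $y\ge0$ and $y^{\mathrm T}u=0$. Call a point $u\ge0$ with support $S$ *basic* if $Q_S$ is positive definite and $y$ vanishes on $S$. The origin counts as basic.

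**Lemma 1.** *The map $x\mapsto x/(x^{\mathrm T}Qx)$ is a bijection from the KKT points of (1) to those of $g$, and from the local maximizers of (1) to the local minimizers of $g$. The weakly dominant sets are the supports of the basic KKT points of $g$. Such a set is dominant exactly when $y>0$ outside it.*

**Proof.** On $\Delta$ we have $\varphi(x):=x^{\mathrm T}Qx=q-f(x)>0$, and

$$g(\tau x)=\frac{\varphi(x)}2\Big(\tau-\frac1{\varphi(x)}\Big)^2-\frac1{2\varphi(x)},\qquad y\Big(\frac{x}{\varphi(x)}\Big)=\frac{f(x)\mathbf e-Ax}{\varphi(x)}.\tag{2}$$

The origin is not a KKT point of $g$, so (2) gives both bijections and the last claim. At a KKT point with support $S$, the vector $x$ is $Q_S$-orthogonal to the zero-sum subspace, on which the forms $Q_S$ and $-A_S$ agree. Hence $Q_S$ is positive definite exactly when $A_S$ is negative definite on that subspace. □

**Lemma 2.** *From any rational $u\ge0$, one can compute in polynomial time a basic point $u'$ with $g(u')\le g(u)$.*

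**Proof.** Let $T$ be the support of $u$. If $Q_T$ is not positive definite, Gaussian elimination gives $d\ne0$ supported on $T$ with $d^{\mathrm T}Qd\le0$. This vector has entries of both signs, because $Q$ is nonnegative with positive diagonal. The line $u+\mathbb Rd$ therefore meets the orthant in a segment, on which $g$ is concave. Move to the better endpoint.

If $Q_T$ is positive definite, let $p=Q_T^{-1}\mathbf e$, extended by zeros. If $p$ is positive on $T$, return it. Otherwise, move toward $p$ until a coordinate vanishes. By convexity, $g$ does not increase.

Each move shrinks the support, so there are at most $n$ of them. A move replaces $u$ by $u-(u_i/d_i)d$ or by $(u_ip-p_iu)/(u_i-p_i)$ for some $i$. If $u$ is written over a common denominator, both maps act linearly on the numerators and the denominator, with coefficients of polynomial length that depend only on $Q_T$ and $i$. Bit lengths thus grow additively. □

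It follows that finding a weakly dominant set is in PLS. The feasible solutions are the basic points and the cost is $g$, whose values are rationals of polynomial length. If $y_j<0$ for some $j$, we obtain a strictly better basic point by applying Lemma 2 to $u-(y_j/q)\chi_j$. Finding a KKT point of (1) is in CLS [8], [9].

## 3 From Root Lattices to Local Optima

In this section $q=2$. We use three known facts.

**(F1)** An integer lattice generated by vectors of squared length 2 is an orthogonal sum of lattices $A_k$, $D_k$ ($k\ge4$), $E_6$, $E_7$, $E_8$, whose determinants are $k+1$, 4, 3, 2, 1 [5, Ch. 4]. Consequently, an irreducible positive definite integer matrix of order $k$ with diagonal 2 has determinant at most $k+1$. The use of this classification in graph theory goes back to [3].

**(F2)** A symmetric integer matrix with diagonal 2 that is not positive semidefinite has a principal submatrix of order at most 10 that is not positive semidefinite. This is due to Vijayakumar [18]; see also the discussion following [10, Corollary 6].

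**(F3)** A KKT point $u$ of $g$ with support $S$ is a local minimizer if and only if $z^{\mathrm T}Qz\ge0$ for every $z$ that is nonnegative outside $S$ and satisfies $y^{\mathrm T}z=0$ [4].

There are finitely many symmetric matrices of order at most 10 with entries in $\{0,1,2\}$. Fix an integer $c\ge2$ such that each of them that is not positive semidefinite takes a negative value on an integer vector with entries in $[-c,c]$.

**Definition 2.** *Let $u$ be a basic point with support $S$. A* short move *at $u$ is an integer vector $v$ with at most ten nonzero entries, all in $[-c,c]$, such that $v\ge0$ outside $S$, $y^{\mathrm T}v\le0$, and $v^{\mathrm T}Qv<0$.*

**Proposition 1.** *Let $q=2$ and $N=n+1$, and let $u$ be a basic point with support $S$. Then $u_i\ge1/N$ for all $i\in S$. If $u$ is not a local minimizer, then either $y_j\le-N^{-4}$ for some $j$, or there is a short move at $u$.*

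**Proof.** Split $Q_S$ into irreducible diagonal blocks. By Cramer's rule and (F1), the coordinates of $u$ in each block have a common denominator at most $N$. This proves the first claim.

Suppose that $y_j<0$ for some $j$, so that $j\notin S$. If row $j$ of $Q$ has nonzero entries in at most four blocks, then $y_j$ has denominator at most $N^4$, and $y_j\le-N^{-4}$. Otherwise, choose $i_1,\dots,i_5$ in distinct blocks with $Q_{ji_k}\ge1$, and put $v=2\chi_j-\sum_k\chi_{i_k}$. Then $y^{\mathrm T}v=2y_j<0$ and $v^{\mathrm T}Qv\le8+10-20<0$. So $v$ is a short move.

It remains to treat a KKT point that is not a local minimizer. By (F3), there is a vector $z$ with

$$z\ge0\text{ outside }S,\qquad y^{\mathrm T}z=0,\qquad z^{\mathrm T}Qz<0.\tag{3}$$

Choose one for which $Z=\{j\notin S:z_j>0\}$ is minimal. Note that $y$ vanishes on $S\cup Z$.

The matrix $Q_{S\cup Z}$ is not positive semidefinite. By (F2), there is an integer vector $v$, supported on at most ten elements of $S\cup Z$ and with entries in $[-c,c]$, such that $v^{\mathrm T}Qv<0$. Replacing $v$ by $-v$ if necessary, assume that $v^{\mathrm T}Qz\le0$. Then the form $Q$ is negative on $z+\theta v$ for every $\theta\ge0$.

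If $v$ had a negative entry in $Z$, we could increase $\theta$ until a coordinate of $z+\theta v$ in $Z$ first vanished. This would give a solution of (3) with a smaller set $Z$. Hence $v\ge0$ on $Z$, and $v$ is a short move. □

The last step adapts a classical argument about minimal noncopositive matrices (cf. [6]). We can now prove the main result of this section.

**Theorem 1.** *Given a graph with similarities in $\{0,1,2\}$ and a rational point $x_0\in\Delta$, one can find in polynomial time a weakly dominant set $S$ such that $x^S$ is a local maximizer of (1) and $f(x^S)\ge f(x_0)$. One can also decide in polynomial time whether a given weakly dominant set of such a graph yields a local maximizer.*

**Proof.** Apply Lemma 2 to $x_0/(x_0^{\mathrm T}Qx_0)$. At the current basic point $u$, perform one of the following steps if possible, and then apply Lemma 2 again.

1. If $y_j\le-N^{-4}$, replace $u$ by $u-(y_j/2)\chi_j$. This lowers $g$ by $y_j^2/4\ge N^{-8}/4$.
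2. If $v$ is a short move, replace $u$ by $u+v/(cN)$. This point is nonnegative by Proposition 1, and $g$ drops by at least $1/(2c^2N^2)$.

There are $O(n^{10})$ candidates for a short move. The bit length of a basic point is polynomial, independently of how it was reached. Finally, $g$ starts negative and $g(u)\ge\sum_i(u_i^2-u_i)\ge-n/4$, so the process stops after $O(n^9)$ steps. By Proposition 1, it stops at a basic local minimizer. Lemma 1 and (2) now give the first assertion.

For the second, $g$ decreases strictly along any short move. So a basic KKT point is a local minimizer exactly when it has no short move. □

The set returned is dominant unless an outside vertex ties. Since deleting vertices preserves the range of similarities, the peeling strategy of [15], applied to weakly dominant sets, also runs in polynomial time. We have not tried to optimize the exponents.

## 4 From Quadratic Programs to Two-Valued Graphs

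From now on $q=3$. In this section all off-diagonal similarities are 2 or 3. Thus $Q=3I+H$, where $H$ is the adjacency matrix of the pairs with similarity 2. We show that such graphs can imitate any quadratic program over a cube to exponential precision.

We describe $H$ by a *skeleton*. This is a simple graph whose edges have signs $\pm1$ and some of whose nodes are declared *closed*, the others being *open*. Each node $v$ gives two vertices $v^+,v^-$, which are adjacent in $H$ exactly when $v$ is closed. A positive edge $vw$ gives the edges $v^+w^+$ and $v^-w^-$. A negative edge gives $v^+w^-$ and $v^-w^+$.

In the coordinates $t_v=u_{v^+}+u_{v^-}$ and $s_v=u_{v^+}-u_{v^-}$, the orthant is given by $|s_v|\le t_v$, and

$$u^{\mathrm T}Qu=\tfrac12\big(t^{\mathrm T}Pt+s^{\mathrm T}Ms\big),\qquad y_{v^+}+y_{v^-}=(Pt)_v-2,\qquad y_{v^+}-y_{v^-}=(Ms)_v.\tag{4}$$

Here $(P_{vv},M_{vv})$ equals $(4,2)$ at a closed node and $(3,3)$ at an open one. On an edge, $P_{vw}=1$ and $M_{vw}$ is the sign of the edge. All other entries are zero. In particular, $P$ does not depend on the signs.

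Let $B$ be a rational symmetric matrix indexed by $0,\dots,m$, with $m\ge1$ and $|B_{ij}|\le1$. Let $b$ be a positive integer, and put

$$r=19b(m+1)(m+2),\qquad D=8r.$$

The skeleton consists of trees with roots $0,\dots,m$, together with extra edges called *links*. The endpoints of the links are $r$ distinct leaves, called *terminals*. For every $0\le i\le j\le m$ and $1\le k\le b$ there is a *bundle* of 19 links. Each of them joins a terminal of depth $D$ in tree $i$ to a terminal of depth $D+k$ in tree $j$. Fourteen links of the bundle have both ends open, and five have both ends closed. All nineteen have the same sign $\sigma_{ijk}$, to be chosen later.

Each tree is built as follows.

1. Take a rooted tree whose leaves are the required terminals, whose root has four children, and whose other inner nodes, called *forks*, have two children.
2. Subdivide each edge entering a fork three times. Forks then have depth at most $4r=D/2$.
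3. Subdivide each edge entering a terminal so that the terminal has its prescribed depth. This takes at least three subdivisions.
4. Attach a new leaf, called a *stub*, to each subdivision node.

Roots and stubs are closed, forks and subdivision nodes are open, and all tree edges are negative. The graph $H$ has maximum degree five and size polynomial in $m$ and $b$.

We write $|v|$ for the depth of a node and $\rho(v)$ for the root of its tree. All constants in $O(\cdot)$ are absolute.

**Lemma 3.** *The smallest eigenvalue of $P$ is at least a positive absolute constant. The solution of $Pt^*=2\mathbf e$ satisfies $1/38\le t^*_v\le1$ for all $v$, and*

$$t^*_v\ge2^{-|v|}t^*_{\rho(v)}+\tfrac1{250}\quad\text{for every nonroot node }v.\tag{5}$$

**Proof.** Eliminate the stubs using the equations $4t^*_{\text{stub}}+t^*_{\text{parent}}=2$. The resulting Schur complement $P'$ has diagonal $11/4$ and right-hand side $3/2$ at subdivision nodes. The other equations are unchanged. Put $\xi=19t^*-6\mathbf e$ on the remaining nodes.

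Assign weight $\omega_v=11/2$ to roots, forks and terminals, weight 3 to the subdivision nodes adjacent to them, and weight $5/2$ to the other subdivision nodes. Let $\beta_v=P'_{vv}\omega_v-\sum_{w\sim v}\omega_w$, where stubs are omitted from the sum. Direct computation gives:

| Node | $(P'\xi)_v$ | $\beta_v$ |
|---|---|---|
| root | $-10$ | $10$ |
| fork | $2$ | $15/2$ |
| open terminal | $8$ | $8$ |
| closed terminal | $2$ | $27/2$ |
| subdivision node of weight 3 | $0$ | $1/4$ |
| other subdivision node | $0$ | $\ge7/8$ |

Applying $2|t_vt_w|\le(\omega_w/\omega_v)t_v^2+(\omega_v/\omega_w)t_w^2$ to each edge gives

$$t^{\mathrm T}P't\ge\sum_v\frac{\beta_v}{\omega_v}t_v^2\ge\frac1{12}\sum_vt_v^2.$$

The form of $P$ is that of $P'$ plus a term $4(t_{\text{stub}}+t_{\text{parent}}/4)^2$ for each stub. This proves the eigenvalue bound.

Let $\theta=\max_v|\xi_v|/\omega_v$. At a node attaining this maximum, $\theta\beta_v\le|(P'\xi)_v|\le\beta_v$, so $\theta\le1$. Hence $19t^*_v$ lies in $[0.5,11.5]$, $[3,9]$, or $[3.5,8.5]$, according as $\omega_v$ is $11/2$, 3, or $5/2$. At a stub it lies in $[7.25,8.75]$.

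The equation at a root $i$ gives $19t^*_i\le(38-12)/4=6.5$. The equation at a child $v$ of a root then gives $19t^*_v\ge\frac4{11}(28.5-6.5-8.5)>4.9$. Consequently, $19\big(t^*_v-2^{-|v|}t^*_{\rho(v)}\big)$ is at least:

- $4.9-6.5/2$ at depth one;
- $3-6.5/4$ at stubs and at the other subdivision nodes;
- $0.5-6.5/16$ at forks and terminals, whose depth is at least four.

Each of these exceeds $19/250$. □

For $z\in\mathbb R^{m+1}$, define the vector $h(z)$ on the nodes by $h(z)_v=2^{-|v|}z_{\rho(v)}$.

**Lemma 4.** *For any choice of link signs, $\|Mh(z)\|_1=O(r2^{-D})\|z\|_\infty$, and $s^{\mathrm T}Ms\ge\|s\|_2^2/24$ whenever $s$ vanishes on the roots. Moreover, the signs can be chosen in polynomial time so that the Schur complement $\widehat M$ of $M$ on the roots satisfies*

$$\widehat M_{ij}=\varepsilon\Big(\frac{B_{ij}}{t^*_it^*_j}+O(2^{-b})\Big),\qquad\varepsilon=\frac{4^{-D}}{100}.\tag{6}$$

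**Proof.** For a nonroot node $v$, put $d_v=s_{\mathrm{parent}(v)}-2s_v$. Let $s_T$ be the restriction of $s$ to the terminals. Comparing coefficients gives

$$s^{\mathrm T}Ms=\tfrac12\|d\|_2^2+s_T^{\mathrm T}Vs_T.\tag{7}$$

Here $V$ is block diagonal. A link of sign $\sigma$ contributes the block $\begin{pmatrix}1&\sigma\\ \sigma&1\end{pmatrix}$ if its ends are open and $\begin{pmatrix}0&\sigma\\ \sigma&0\end{pmatrix}$ if they are closed. For $s=h(z)$ we have $d=0$, so only $V$ contributes to $Mh(z)$. This proves the first claim.

If $s$ has root values $z$, then $s_T=a-Rd$, where $a=h(z)_T$. The entry $R_{\ell v}$ equals $2^{-(|\ell|-|v|+1)}$ when $v$ is a nonroot node on the path from the root to $\ell$, and is zero otherwise. Put $\Gamma=2RR^{\mathrm T}$. Its diagonal entries are $\frac23(1-4^{-|\ell|})$. Paths to distinct terminals share no node deeper than $D/2$, so its off-diagonal entries lie in $[0,\frac23 2^{-D}]$. Therefore

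$$\|\Gamma-\tfrac23I\|\le r2^{-D},\qquad\|\Gamma\|\le\tfrac34.$$

Suppose that $z=0$. Since $V\succeq-I$, (7) gives $s^{\mathrm T}Ms\ge\frac12(1-\|\Gamma\|)\|d\|_2^2\ge\|d\|_2^2/8$. Nonroot nodes have at most two children, so $\|d\|_2\ge(2-\sqrt2)\|s\|_2$. The second claim follows.

For general $z$, the minimum of $\frac12\|d\|_2^2$ subject to $-Rd=w$ is $w^{\mathrm T}\Gamma^{-1}w$. As $\Gamma^{-1}+V$ is positive definite,

$$z^{\mathrm T}\widehat Mz=\min_w\big[w^{\mathrm T}\Gamma^{-1}w+(a+w)^{\mathrm T}V(a+w)\big]=a^{\mathrm T}V(I+\Gamma V)^{-1}a.$$

We have $\|V\|\le2$, $I+\frac23V\succeq\frac13I$, and $\|a\|_2^2\le r4^{-D}\|z\|_2^2$. Replacing $\Gamma$ by $\frac23I$ therefore changes this value by $O(r^22^{-D})4^{-D}\|z\|_2^2$.

After the replacement, the eigenvalues $2,0,1,-1$ of the blocks of $V$ become $6/7,0,3/5,-3$. A link whose ends carry the entries $a_1,a_2$ of $a$ then contributes

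$$\tfrac37(a_1^2+a_2^2)+\tfrac67\sigma a_1a_2\quad\text{(open)},\qquad-\tfrac65(a_1^2+a_2^2)+\tfrac{18}5\sigma a_1a_2\quad\text{(closed)}.$$

Over a bundle of fourteen open and five closed links, the squares cancel and $30\sigma a_1a_2$ remains. Since $r^22^{-D}\le2^{-b}$,

$$z^{\mathrm T}\widehat Mz=30\cdot4^{-D}\Big[\sum_{i\le j}\Big(\sum_{k=1}^b\sigma_{ijk}2^{-k}\Big)z_iz_j+O(2^{-b})\|z\|_2^2\Big].$$

A greedy choice of signs brings $\sum_k\sigma_{ijk}2^{-k}$ within $2^{-b}$ of any prescribed number in $[-1,1]$. The vector $t^*$ is independent of the signs, so we may compute it first. We then prescribe $2B_{ij}/(3000\,t^*_it^*_j)$ for $i<j$, and half of this for $i=j$. These numbers lie in $[-1,1]$ because $2\cdot38^2<3000$. This gives (6). □

**Proposition 2.** *Given a rational symmetric matrix $B$ indexed by $0,\dots,m$ and a rational $\delta>0$, both in binary, one can construct in polynomial time a graph with similarities in $\{2,3\}$ and distinguished vertices $i^\pm$, $1\le i\le m$, with the following properties. Let $u$ be any KKT point of $g$, and let $S$ be its support.*

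1. *Every undistinguished vertex lies in $S$, and $u_{i^+}+u_{i^-}\ge1/40$ for $1\le i\le m$.*
2. *Put $\zeta_0=1$ and $\zeta_i=(u_{i^+}-u_{i^-})/(u_{i^+}+u_{i^-})$. Then, for $1\le i\le m$,*
$$y_{i^+}-y_{i^-}=\kappa_i\big((B\zeta)_i+\eta_i\big)\quad\text{with }\kappa_i>0,\ |\eta_i|\le\delta.$$
3. *If $Q_S$ is positive semidefinite and $B_{ii}<-\delta$, then $\zeta_i=\pm1$.*

**Proof.** By scaling $B$ and $\delta$ together, assume that $|B_{ij}|\le1$ and $\delta\le1$. Take $b=\lceil\log_2(m/\delta)\rceil+b_0$, where $b_0$ is a sufficiently large absolute constant. Build the graph above with the signs of Lemma 4, and delete the vertex $0^-$. We keep the notation of (4), with $u_{0^-}$ fixed at zero. Thus $s_0=t_0$.

Let $u$ be a KKT point, with coordinates $(t,s)$, and let $z$ be the restriction of $s$ to the roots. All coordinates of $u$ are at most $1/3$, since $3u_v\le(Qu)_v=1$ on $S$.

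Let $u'$ have coordinates $(t^*,h(z'))$, where $z'=(t^*_0,0,\dots,0)$. It is feasible by (5). The KKT conditions give

$$0\ge y(u)^{\mathrm T}(u-u')=y(u')^{\mathrm T}(u-u')+(u-u')^{\mathrm T}Q(u-u').$$

By (4), the equation $Pt^*=2\mathbf e$, and the first claim of Lemma 4, the first term on the right is $O(r2^{-D})$ in absolute value. Write $s-h(z')=h(z-z')+\tilde s$, where $\tilde s=s-h(z)$ vanishes on the roots. Expanding the second term and using the same claim again, we obtain

$$(t-t^*)^{\mathrm T}P(t-t^*)+\tilde s^{\mathrm T}M\tilde s=O(r2^{-D}).$$

Since $r2^{-D}\le4^{-b}$, Lemmas 3 and 4 imply

$$\|t-t^*\|_2+\|\tilde s\|_2=O(2^{-b}).\tag{8}$$

Now $|z_i|\le t_i$. For large $b_0$, (5) and (8) therefore give $|s_v|<t_v$ at every nonroot node. They also give $t_i\ge1/40$ at every root, as $t^*_i\ge1/38$. This proves property 1.

It follows that $y$ vanishes on both vertices of each nonroot node. Hence $Ms$ vanishes off the roots, and

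$$y_{i^+}-y_{i^-}=(Ms)_i=(\widehat Mz)_i=\frac{\varepsilon}{t^*_i}\big((B\zeta)_i+O(m2^{-b})\big).$$

Here we used (6), (8), and $z_j=\zeta_jt_j$. This proves property 2.

Finally, suppose that $|\zeta_i|<1$, so that $i^+,i^-\in S$. Consider the vector whose $t$-coordinates are zero and whose $s$-coordinates minimize $s^{\mathrm T}Ms$ subject to having root values $\chi_i$. It is supported on $S$, and the form $Q$ takes the value $\widehat M_{ii}/2$ on it. By (6), this is negative if $B_{ii}<-\delta$. This proves property 3. □

**Theorem 2.** *For graphs with all off-diagonal similarities in $\{2,3\}$, finding a KKT point of (1) is CLS-complete and finding a weakly dominant set is PLS-complete. The PLS-hardness holds on graphs in which every weakly dominant set is dominant. On those graphs, it is also PLS-hard to find a point within $\ell_\infty$-distance $1/(30n)$ of a local maximizer.*

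**Proof.** Membership was noted in Section 2.

By [8], it is CLS-hard to find a KKT point of a rational quadratic polynomial over a cube. After an affine change of variables, the task is to find $\zeta\in[-1,1]^{m+1}$ with $\zeta_0=1$ that satisfies, for $\theta=0$ and all $i\ge1$,

$$\zeta_i>-1\ \Rightarrow\ (B\zeta)_i\le\theta,\qquad\zeta_i<1\ \Rightarrow\ (B\zeta)_i\ge-\theta.\tag{9}$$

Apply Proposition 2 and take any KKT point. If $\zeta_i>-1$, then $y_{i^+}=0\le y_{i^-}$, and symmetrically if $\zeta_i<1$. So (9) holds with $\theta=\delta$.

Now fix the coordinates of $\zeta$ that equal $\pm1$, and keep the inequalities of (9) whose premises hold at $\zeta$. Minimize $\theta\ge0$ subject to these inequalities, letting the other coordinates range over $[-1,1]$. The optimum of this linear program is either zero or at least $2^{-L}$, where $L$ is a fixed polynomial in the input length. If we chose $\delta<2^{-L}$, the optimum is zero, and an optimal solution solves the original problem. This proves CLS-hardness.

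By [16], given nonnegative integer edge weights $c_{ij}$ on $\{1,\dots,m\}$, it is PLS-hard to find a locally maximal cut. This is a vector $\zeta\in\{\pm1\}^m$ with $\zeta_i\sum_{j\ne i}c_{ij}\zeta_j\le0$ for all $i$. Apply Proposition 2 with $\delta=1/2$, with row and column 0 of $B$ equal to zero, and with $B_{ii}=-1$ and $B_{ij}=4c_{ij}$ for distinct $i,j\ge1$.

Let $u$ be a basic KKT point or a local minimizer. In either case $Q_S$ is positive semidefinite, so every $\zeta_i$ is $\pm1$. Then $(B\zeta)_i$ is an odd integer, and $y_{i^+}-y_{i^-}$ is nonzero and has the same sign. Exactly one of $i^+,i^-$ lies in $S$, and $y$ vanishes there. So $y$ is positive at the other one. Thus $y>0$ outside $S$, and every weakly dominant set is dominant. Moreover,

$$0>\zeta_i(B\zeta)_i=4\zeta_i\sum_{j\ne i}c_{ij}\zeta_j-1.$$

By integrality, $\zeta$ is a locally maximal cut.

Finally, $\mathbf e^{\mathrm T}u\le n/3$, so the point $x=u/(\mathbf e^{\mathrm T}u)$ satisfies $|x_{i^+}-x_{i^-}|\ge3/(40n)>2/(30n)$. The signs $\zeta_i$ can therefore be read from any point within $\ell_\infty$-distance $1/(30n)$ of $x$. □

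Theorems 1 and 2 also apply to the regularized objective $x^{\mathrm T}(A_0-\alpha I)x$, which is used for hierarchical clustering in [14]. If $A_0$ is the adjacency matrix of an *unweighted* graph, this objective differs by a constant on $\Delta$ from that of a graph with similarities $\alpha$ and $\alpha+1$. So a local maximizer can be found in polynomial time at $\alpha=1$, while the same task is PLS-hard at $\alpha=2$.

## 5 From Satisfiability to Local Optima

When ties are present, a weakly dominant set need not give a local maximizer. For $q=2$, any such failure is witnessed by ten vertices. We now show that for $q=3$ a witness may have to encode a satisfying assignment. As in [1], the location of any one local optimum reveals the answer to a hard decision problem.

**Theorem 3.** *For graphs with similarities in $\{0,2,3\}$, finding a local maximizer of (1) is NP-hard, by a reduction that makes one query. Deciding whether a given weakly dominant set of such a graph yields a local maximizer is coNP-hard.*

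**Proof.** Take a 3-CNF formula with clauses $C_0,\dots,C_m$, $m\ge1$. Each clause gives a *clause layer*, with one vertex for each of its literals. Arrange these layers in order, and put a *filler layer* of 8 vertices between each two consecutive ones. Put a filler layer of 24 vertices before $C_0$ and one of 13 vertices after $C_m$.

Assign to each layer three further vertices, its *anchors*, so that consecutive layers share exactly one anchor and other pairs of layers share none. Define $Q$, with diagonal 3, by the following off-diagonal entries:

- 1 between a vertex of a layer and each anchor of that layer;
- 1 between two vertices of the same filler layer;
- 3 between two vertices of the same clause layer;
- 3 between complementary literals in different clauses, which we call a *conflict*;
- 0 otherwise.

The similarities $3-Q_{ij}$ lie in $\{0,2,3\}$. Let $S$ be the set of anchors, and let $u^*$ equal $1/3$ on $S$ and zero elsewhere. Then $Q_S=3I$ and $Qu^*=\mathbf e$. Hence $S$ is weakly dominant, and

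$$g(u)-g(u^*)=\tfrac12(u-u^*)^{\mathrm T}Q(u-u^*).\tag{10}$$

Let $K$ be three times the Schur complement obtained from $Q$ by eliminating $S$. It has entries 6 on the diagonal and within clause layers, $-1$ between consecutive layers, 9 on conflicts, and 0 elsewhere.

Let $z\ge0$ be a vector on the layers whose support contains no conflict. Let $a_k$ be its sum over the layer of $C_k$. For a filler vertex $w$, let $p_w$ be the sum of the $a_k$ over the one or two neighboring clause layers. Completing squares gives

$$z^{\mathrm T}Kz=F(a)+6\sum_w(z_w-p_w/6)^2,\tag{11}$$

where

$$\begin{aligned}F(a)&=6\sum_{k=0}^ma_k^2-\frac43\sum_{k<m}(a_k+a_{k+1})^2-4a_0^2-\frac{13}6a_m^2\\&=\frac23\sum_{k<m}(a_k-2a_{k+1})^2-\frac16a_m^2.\end{aligned}$$

Suppose that the formula has a satisfying assignment. Give weight $2^{-k}$ to one true literal of $C_k$, weight zero to the others, and set $z_w=p_w/6$. Then $z^{\mathrm T}Kz=-4^{-m}/6<0$. Extending $z$ optimally to the anchors gives a feasible direction at $u^*$ on which $Q$ is negative. By (10), $u^*$ is not a local minimizer.

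Suppose instead that the formula is unsatisfiable. Let $z$ minimize $z^{\mathrm T}Kz$ over nonnegative vectors with sum one. Its support contains no conflict $\{i,j\}$, because the form is strictly concave in the direction $\chi_i-\chi_j$. Hence some $a_k$ is zero, since otherwise the support would supply a satisfying assignment.

Put $d_l=a_l-2a_{l+1}$. Then $a_m=-\sum_{l=k}^{m-1}2^{-(m-l)}d_l$, so $a_m^2\le\frac13\sum_ld_l^2$ by the Cauchy-Schwarz inequality. It follows that $F(a)\ge\frac{11}{18}\sum_ld_l^2$. If (11) were nonpositive, we would get $d=0$, then $a=0$, and then $z=0$, a contradiction.

Thus $K$ is positive on all nonzero nonnegative vectors, and (10) is positive for every feasible $u\ne u^*$. Since (10) is homogeneous in $u-u^*$, the function $g$ decreases strictly along the segment from any such $u$ to $u^*$. So $u^*$ is the only local minimizer.

In summary, an arbitrary local minimizer of $g$ equals $u^*$ if and only if the formula is unsatisfiable. Both claims follow from Lemma 1. □

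## 6 Conclusions

For integer similarities, the ease of finding a maximal clique extends to three levels, $\{0,1,2\}$. With four or more levels, the three natural search problems become CLS-complete, PLS-complete, and NP-hard. In particular, unless every problem in PLS can be solved in polynomial time, no polynomial-time method, whether based on replicator dynamics or not, can always locate a dominant set, even when one is guaranteed to exist and only the similarities 2 and 3 occur.

Two questions remain open here. One is whether Theorem 3 holds with only two similarity values. The other is the complexity of the regularized program on unweighted graphs for $1<\alpha<2$. The threshold near 2.0198 found by Jiang and Polyanskii [10] for smallest eigenvalues of graphs suggests that values of $\alpha$ just above 1 will need different methods.
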